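\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Worst-Case Optimality of Jacobi Iteration in Large Supply Systems with Substitutes, with Applications to Matching and Demand Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Choo, Galichon and Weber (2023) construct the equilibrium of a balanced supply system with substitutes by Jacobi iteration. We ask how much faster another method can be when there are many goods. With one price fixed and bounded own-price slopes, $k$ Jacobi steps from a subsolution leave a total imbalance of at most $\Delta/(k+1)$, where $\Delta$ is the slope-weighted initial distance to equilibrium. We show that this guarantee is optimal, constant included. The lower bound covers randomized algorithms that observe all derivatives and make many queries in parallel. Its examples have the properties that ensure existence and uniqueness, and a number of goods polynomial in $k$ and in the logarithm of the number of queries.

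The obstacle to acceleration is asymmetry of cross-price effects. If their relative asymmetry is at most $\tau$ and the equilibrium lies in a known box, the dimension-free complexity of reaching imbalance $\eps$ is $\tau/\eps+1/\sqrt{\eps}$, up to a factor $\eps^{-o(1)}$. For deterministic algorithms that observe only margins or market shares, the same lower bound holds in logit matching with imperfectly transferable utility and in non-additive mixed logit demand.
\end{abstract}

\section{Introduction}

We study the cost of solving a supply system
\begin{equation}\label{eq:system}
Q(p)=q,\qquad p_0=0,
\end{equation}
in which goods are weak substitutes and total supply does not depend on prices. Chen, Choo, Galichon and Weber (2023, CCGW hereafter) give conditions under which such a system has a unique solution, and apply them to matching with full assignment and to demand inversion. Their proof is an algorithm. Starting from low prices, it resets each price to the level that clears its own market, given the previous prices of the other goods. Their procedure for a general normalization solves \eqref{eq:system} repeatedly inside a bisection on the fixed price. They prove convergence but give no rate.

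There are reasons to expect that this Jacobi iteration can be improved. It has no memory and makes no use of cross-price derivatives. Moreover, in matching with transferable utility and in additive random utility models, $Q$ is the gradient of a convex function, so momentum methods apply. The framework of CCGW is designed for models that have no such potential. We ask whether acceleration survives in them.

{\bf Contributions.}
We obtain three sets of results. All concern worst-case guarantees that are independent of the number of goods, for systems with bounded own-price slopes and an equilibrium in a known box. Error is measured by total market imbalance.

First, Jacobi iteration is exactly minimax optimal. Started at a subsolution, it has error at most $\Delta/(k+1)$ after $k$ steps, where $\Delta$ is the slope-weighted initial distance to equilibrium. No algorithm with $k$ rounds can guarantee $c\Delta/(k+1)$ for any $c<1$ (theorem \ref{thm:exact}). The competing algorithm may randomize, observe all derivatives, and make any prescribed number of queries per round. The hard systems are smooth and have the properties that CCGW impose.

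Second, we determine how acceleration is lost as a model moves away from the convex case. Let $\tau\in[0,1]$ bound the relative difference between $\partial Q_x/\partial p_y$ and $\partial Q_y/\partial p_x$. Reaching error $\eps$ requires a number of rounds of order
\begin{equation}\label{eq:law}
\frac{\tau}{\eps}+\frac{1}{\sqrt\eps}
\end{equation}
(theorem \ref{thm:lower}). A deterministic algorithm that only evaluates $Q$ attains this order up to a factor $\eps^{-o(1)}$ (theorem \ref{thm:upper}). The second term is familiar from convex minimization; our contribution concerns the first. The convex exponent survives when $\tau\le\sqrt\eps$, while for any fixed $\tau>0$ the order $1/\eps$ of Jacobi iteration is optimal.

Third, the lower bound \eqref{eq:law} holds in both applications of CCGW, for deterministic algorithms that observe margins or market shares. In logit matching, $\tau$ measures how far bargaining frontiers are from slope $-1$, and linear frontiers suffice (theorem \ref{thm:matching}). In mixed logit demand, $\tau$ measures heterogeneity in the response to systematic utility (corollary \ref{cor:choice}).

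{\bf Related Literature.}
Our results connect three lines of work. The first concerns the inversion of systems with substitutes. Monotone convergence of Jacobi iteration goes back to Rheinboldt (1970), and Berry, Gandhi and Haile (2013) establish uniqueness. Related iterations are used by Berry, Levinsohn and Pakes (1995) for demand inversion and by Galichon, Kominers and Weber (2019) for matching. Conlon and Gortmaker (2020) compare accelerated variants numerically. These papers do not give lower bounds over all algorithms.

The second concerns the complexity of fixed points. A damped price adjustment for \eqref{eq:system} preserves order and is nonexpansive in $\ell_1$, as in Crandall and Tartar (1980). In dimension $d$, Haslebacher et al.\ (2026) solve $\ell_1$-contractions with $O(d^2)$ queries times logarithmic factors, and Chen and Daskalakis (2026) give a polynomial-time algorithm. A lower bound like \eqref{eq:law} therefore needs the number of goods to grow. The closest lower bound we know is that of Diakonikolas, Guzm\'an and Mart\'inez-Rubio (2026). It has order $d\log(1/\eps)/\log d$ for general $\ell_p$-nonexpansive maps, in the opposite regime where $\eps$ is polynomially small in $d$. As they review, dimension-free bounds of order $1/\eps$ are known for $\ell_2$ (Park and Ryu, 2022) and for $\ell_\infty$. Contreras and Cominetti (2023) prove such bounds for Mann iterations in general normed spaces. None of these results is stated for balanced systems with substitutes. In particular, the usual way of passing from iterations of a given form to all algorithms is to rotate the example, and rotation destroys substitutability.

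Our examples use the chain construction of convex optimization (Nemirovski and Yudin, 1983; Nesterov, 2004). In place of rotations we hide random subsets that typical queries cannot detect. This idea comes from lower bounds for submodular optimization (Svitkina and Fleischer, 2011; Chakrabarty, Chen and Khanna, 2021). In the applications we choose the subsets by the vertex argument of Beck and Fiala (1981).

The third line concerns acceleration without a potential. Manteuffel (1977) treats nonsymmetric linear systems. Lee, Ryu and Yun (2026) treat strongly monotone operators, given separate oracles for a gradient part and a monotone remainder. Our systems need not be monotone in the Euclidean sense, and no decomposition is available to the algorithm. Our upper bound builds on accelerated proximal steps (G\"uler, 1992) and on the analysis of inexact gradients by Devolder, Glineur and Nesterov (2014).

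{\bf Organization of the paper.}
Section \ref{sec:general} sets out the model of computation and the general results. Sections \ref{sec:matching} and \ref{sec:choice} treat matching and discrete choice. Section \ref{sec:conclusion} lists the questions that remain. Appendix \ref{app:additional} states two auxiliary lemmas, and appendix \ref{app:proofs} contains the proofs.

\section{General Framework}\label{sec:general}

Let $\Z$ be a finite set of goods containing a good $0$, and let $\I=\Z\setminus\{0\}$. We write $\partial_yQ_x$ for $\partial Q_x/\partial p_y$.

\begin{assumption}\label{ass:sub}
The map $Q:\R^\Z\to\R^\Z$ is continuously differentiable and satisfies:

$(i)$ balance: $\sum_{z\in\Z}Q_z(p)=\sum_{z\in\Z}q_z$ for all $p$;

$(ii)$ weak substitutes: $\partial_yQ_x\le0$ for all $x\ne y$.
\end{assumption}

A price vector is \emph{normalized} if $p_0=0$. Its \emph{error} is
\[
\err(p)=\sum_{z\in\I}|Q_z(p)-q_z|.
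\]
By balance, including good $0$ in the sum would at most double it. A normalized vector is a \emph{subsolution} if $Q_z(p)\le q_z$ for all $z\in\I$, a \emph{supersolution} if the reverse inequalities hold, and an \emph{equilibrium} if it is both. Let $B_r$ be the set of normalized vectors with all $|p_z|\le r$.

\begin{assumption}\label{ass:quant}
There are weights $w_z>0$ with $\sum_{z\in\I}w_z\le1$, and a number $\tau\in[0,1]$, such that:

$(i)$ $\partial_zQ_z\le w_z$ on $B_1$, for all $z\in\I$;

$(ii)$ there is an equilibrium $p^*\in B_{1/2}$;

$(iii)$ $|\partial_yQ_x-\partial_xQ_y|\le\tau\,|\partial_yQ_x+\partial_xQ_y|$ on $B_1$, for all $x\neq y$.
\end{assumption}

The constants in $(i)$ and $(ii)$ fix units. If the box has radius $D$ and the weights sum to $L$, one replaces $\eps$ by $\eps/(LD)$. Condition $(iii)$ measures the failure of Slutsky symmetry. It imposes nothing when $\tau=1$, and makes $(Q_z)_{z\in\I}$ the gradient of a convex function on $B_1$ when $\tau=0$.

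Our hard examples satisfy the conditions of CCGW in the following strong form.

\begin{definition}[Regular system]\label{def:regular}
A system satisfying assumption \ref{ass:sub} is regular if it is infinitely differentiable and:

$(i)$ $Q_x$ is strictly decreasing in $p_y$ for all $y\ne x$;

$(ii)$ $Q_x\to\pm\infty$ as $p_x\to\pm\infty$;

$(iii)$ for every nonempty $X\subsetneq\Z$, $\sum_{x\in X}Q_x\to\mp\infty$ as all prices outside $X$ tend to $\pm\infty$;

$(iv)$ for $z\in\I$, $Q_z$ is bounded above by a function of $(p_z,p_0)$ that tends to $-\infty$ with $p_z$.
\end{definition}

\noindent These conditions imply, in order, connected strict substitutes, responsiveness, pivotal substitutes, and the ordering condition in theorem 1 of CCGW.\footnote{We read the ordering condition as applying to the goods other than $0$, which is how their proof uses it.} By $(i)$ and Berry, Gandhi and Haile (2013), a regular system has at most one equilibrium.

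\begin{definition}[Algorithm]\label{def:algorithm}
A query at $p\in\R^\Z$ returns $Q$, with all its derivatives, at every vector that differs from $p$ in at most one coordinate. A $(k,R)$-algorithm knows $\Z,q,w,\tau$ and runs for $k$ rounds. In each round it makes at most $R$ queries, chosen from the answers of earlier rounds and from its random bits. It then outputs a normalized vector $\hat p$.
\end{definition}

\noindent Computation between rounds is free. A single query suffices for a Newton step or an exact Jacobi step. We use the word \emph{evaluation} for the much weaker operation that returns only the vector $Q(p)$.

\subsection{Optimality of Jacobi Iteration}

The existence proof of CCGW uses the following iteration.

\begin{Algorithm}\label{alg:jacobi}
Jacobi iteration consists of the following steps:

\smallskip
\begin{tabular}{r|p{4.8in}}
Step $0$ & Take a subsolution $p^0$.\\
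Step $k+1$ & Keep $p_0=0$. For each $z\in\I$, let $p^{k+1}_z$ be the least $t\ge p^k_z$ such that $Q_z(t,p^k_{-z})=q_z$.
\end{tabular}
\end{Algorithm}

\begin{proposition}\label{prop:jacobi}
Let assumptions \ref{ass:sub} and \ref{ass:quant} hold.

$(i)$ If $p^0\in B_1$ is a subsolution with $p^0\le p^*$, then algorithm \ref{alg:jacobi} satisfies
\[
\err(p^k)\le\frac{\Delta}{k+1},\qquad\text{where }\ \Delta=\sum_{z\in\I}w_z(p^*_z-p^0_z).
\]

$(ii)$ Without a known subsolution, a damped version of the iteration finds a vector with error at most $\eps$ in $\lceil3/\eps\rceil$ evaluations.
\end{proposition}
\begin{proof}See appendix \ref{pf:jacobi}.\end{proof}

This is an elementary accounting bound. Our first theorem shows that it cannot be improved by any algorithm.

\begin{theorem}\label{thm:exact}
Let $k,R\ge1$ and $\gamma\in(0,1/2]$. There is a finite family of regular systems with
\[
|\Z|=O\big(\gamma^{-2}k^3\log(kR/\gamma)\big)
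\]
that share $\Z,q,w$, satisfy assumption \ref{ass:quant} with $\tau=1$, and have $p^0=0$ as a subsolution with $p^0\le p^*$ and $\Delta>0$, such that the following holds. On a uniformly drawn member of the family, every $(k,R)$-algorithm has
\[
\err(\hat p)\ge(1-\gamma)\frac{\Delta}{k+1}
\]
with probability at least $1-\gamma$.
\end{theorem}
\begin{proof}See appendix \ref{pf:lower}.\end{proof}

Thus the minimax expected value of $\err(\hat p)/\Delta$, over systems of all sizes, is exactly $1/(k+1)$ for every $R$. Since $R$ enters through a logarithm, the number of queries per round may be exponential in a small power of the number of goods.

To see the idea, arrange the goods in $k+1$ layers, each with a hidden half. The hidden half of the first layer is in shortage. Raising its prices moves the shortage to the hidden half of the second layer, and so on. A layer reveals nothing about the next one until its own two halves are priced differently on average. The algorithm therefore learns one layer per round, as Jacobi iteration does. The construction must do this hiding without creating complementarities, and must lose almost none of the shortage along the way.

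\subsection{Asymmetry and Acceleration}

Theorem \ref{thm:exact} uses highly asymmetric cross-price effects. The next two theorems treat every level of asymmetry.

\begin{theorem}\label{thm:lower}
Let $\tau\in[0,1]$, $k,R\ge1$ and $\gamma\in(0,1/2]$. There is a finite family of regular systems with $O(\gamma^{-2}k^5\log(kR/\gamma))$ goods that share $\Z,q,w$ and satisfy assumption \ref{ass:quant} with this $\tau$, such that on a uniformly drawn member every $(k,R)$-algorithm has
\[
\err(\hat p)\ge\frac1{48}\max\Big\{\frac{\tau}{k+1},\frac1{(k+1)^2}\Big\}
\]
with probability at least $1-\gamma$.
\end{theorem}
\begin{proof}See appendix \ref{pf:lower}.\end{proof}

\begin{theorem}\label{thm:upper}
There are an absolute constant $C$ and a deterministic algorithm with the following property. Under assumptions \ref{ass:sub} and \ref{ass:quant}, given $w$, $\tau$ and $\eps\in(0,1/16]$, it finds a vector with error at most $\eps$ using at most
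\[
\Big(\frac\tau\eps+\frac1{\sqrt\eps}\Big)\exp\Big(C\sqrt{\log(1/\eps)\log\log(1/\eps)}\Big)
\]
exact evaluations of $Q$.
\end{theorem}
\begin{proof}See appendix \ref{pf:upper}.\end{proof}

The lower bound has a simple interpretation. With symmetric effects, moving a shortage of size $f$ through $T$ layers takes a price difference of order $f$ at every link, and these differences add up. Bounded prices then force $f\lesssim1/T$. With asymmetry $\tau$, the differences are discounted at a rate of order $\tau$, so $f$ can be of order $\tau$ however long the chain is. Each layer carries a share $1/T$ of the market, which gives an error of order $\max\{\tau,1/T\}/T$.

For the upper bound, we add to $Q$ a diagonal term of size $\mu$ somewhat larger than $\tau^2$. The resulting system is close enough to a gradient system to be solved in about $\mu^{-1/2}$ evaluations. Balance and substitutability imply that about $\mu/\eps$ such solutions suffice.

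\section{Application 1: Matching with Imperfectly Transferable Utility}\label{sec:matching}

The systems behind theorems \ref{thm:exact} and \ref{thm:lower} are not matching markets. We now show that the same obstacle arises in a standard parametric matching model.

\subsection{Framework}

There are types $x\in\X$ and $y\in\Y$, with positive masses $n_x$ and $m_y$ that sum to one on each side. A full assignment equilibrium consists of fixed effects $(a,b)$ such that
\[
\sum_yM_{xy}(a_x,b_y)=n_x,\qquad\sum_xM_{xy}(a_x,b_y)=m_y,
\]
with $b_0=0$ for a given $0\in\Y$. As in CCGW, this is system \eqref{eq:system} with
\[
p_x=-a_x,\quad p_y=b_y,\quad Q_x=-\sum_yM_{xy},\quad Q_y=\sum_xM_{xy},\quad q_x=-n_x,\quad q_y=m_y.
\]

In the logit model of Galichon, Kominers and Weber (2019), $M_{xy}$ is positive and increasing, and $M_{xy}(a+t,b+t)=e^tM_{xy}(a,b)$. Suppose it is continuously differentiable, and put $\lambda_{xy}=\partial_a\log M_{xy}$. The bargaining frontier of the pair has slope $-\lambda_{xy}/(1-\lambda_{xy})$, so utility is transferable when $\lambda_{xy}=1/2$. Since
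\[
-\partial_xQ_y=\lambda_{xy}M_{xy},\qquad-\partial_yQ_x=(1-\lambda_{xy})M_{xy},
\]
assumption \ref{ass:quant}$(iii)$ says that $|2\lambda_{xy}-1|\le\tau$. Linear frontiers, which arise from proportional taxes or subsidies on transfers, give
\begin{equation}\label{eq:linear}
M_{xy}(a,b)=K_{xy}\exp\big(\lambda_{xy}a+(1-\lambda_{xy})b\big),\qquad K_{xy}>0.
\end{equation}

If the equilibrium lies in $B_{1/2}$, then $\partial_zQ_z\le|Q_z|\le e^{3/2}|q_z|$ on $B_1$. Hence $(Q/9,q/9)$ satisfies assumption \ref{ass:quant}, and proposition \ref{prop:jacobi} and theorem \ref{thm:upper} apply.

\subsection{Lower Bound}

\begin{definition}[Sweep]
A sweep at $p\in\R^\Z$ returns, for each type $z$, the function $t\mapsto Q_z(t,p_{-z})$.
\end{definition}

\noindent A sweep gives all margins and all market-clearing updates. Algorithms built from sweeps include Jacobi iteration, iterative proportional fitting, their Anderson and momentum accelerations, and Newton--Krylov methods based on finite differences. A sweep does not reveal the individual entries $K_{xy}$, which would determine the market.

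\begin{theorem}\label{thm:matching}
Let $\tau\in[0,1/2]$ and $k\ge1$. There are $O(k^4)$ types, masses $n,m$, and constants $\lambda_{xy}\in\{\frac{1-\tau}2,\frac12,\frac{1+\tau}2\}$ with the following property. For every deterministic algorithm that knows these data and makes $k$ sweeps, there is a positive matrix $K$ such that the market \eqref{eq:linear} has its equilibrium in $B_{1/2}$ and the algorithm's normalized output satisfies
\[
\err(\hat p)\ge\frac1{32}\max\Big\{\frac\tau{k+3},\frac1{(k+3)^2}\Big\}.
\]
\end{theorem}
\begin{proof}See appendix \ref{pf:matching}.\end{proof}

For logit markets with equilibrium in $B_{1/2}$, the dimension-free deterministic complexity in sweeps is therefore \eqref{eq:law}, up to a factor $\eps^{-o(1)}$. An arbitrarily small but fixed pair-specific wedge on transfers changes the exponent of $1/\eps$ from $1/2$ to $1$.

\section{Application 2: Demand Inversion}\label{sec:choice}

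\subsection{Framework}

Consumers have finitely many types $x$, with masses $n_x$ summing to one. A consumer of type $x$ obtains from good $z$ the utility $c_{xz}+\lambda_{xz}p_z$ plus an independent standard Gumbel shock. Here $p_z$ is the systematic utility of the good, often written $\delta_z$, and $\lambda_{xz}\in[1-\tau,1+\tau]$ with $\tau\le1/2$. Market shares are
\begin{equation}\label{eq:logit}
Q_z(p)=\sum_xn_x\pi_{xz}(p),\qquad
\pi_{xz}(p)=\frac{\exp(c_{xz}+\lambda_{xz}p_z)}{\sum_y\exp(c_{xy}+\lambda_{xy}p_y)},
\end{equation}
and $q$ is the vector of observed shares. For $\tau=0$ this is the additive mixed logit model. For $\tau>0$ it is a non-additive random utility model in the sense of Bonnet et al.\ (2022). For instance, $-p_z$ may be a waiting time whose cost depends on both the traveller and the route.

For $y\ne z$ we have $-\partial_yQ_z=\sum_xn_x\lambda_{xy}\pi_{xy}\pi_{xz}$, so assumption \ref{ass:quant}$(iii)$ holds. If the solution lies in $B_{1/2}$, then $\partial_zQ_z\le\frac32e^{9/2}q_z$ on $B_1$. Our upper bounds thus apply after dividing $Q$ and $q$ by $136$.

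\subsection{Lower Bound}

\begin{corollary}\label{cor:choice}
Let $\tau\in[0,1/2]$ and $k\ge1$. For every deterministic algorithm that makes $k$ evaluations of market shares, there is a model \eqref{eq:logit} with $O(k^4)$ goods and consumer types, and with solution in $B_{1/2}$, on which its normalized output satisfies
\[
\err(\hat p)\ge\frac1{32}\max\Big\{\frac\tau{2k+4},\frac1{(2k+4)^2}\Big\}.
\]
\end{corollary}
\begin{proof}See appendix \ref{pf:choice}.\end{proof}

The corollary covers the iteration of Berry, Levinsohn and Pakes (1995) and every deterministic extrapolation of it.

\section{Conclusion}\label{sec:conclusion}

Among guarantees that do not depend on the number of goods, the one given by Jacobi iteration is the best possible for balanced systems with substitutes and bounded slopes. Faster rates require nearly symmetric cross-price effects, and \eqref{eq:law} says how near. Three questions remain open here. We do not know whether the subpolynomial factor in theorem \ref{thm:upper} can be removed, or how few goods suffice for the lower bounds. We also make no claim about randomized algorithms within the two parametric applications.

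\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Beck, J., and Fiala, T. (1981). ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3, 1--8.

Berry, S., Gandhi, A., and Haile, P. (2013). Connected substitutes and invertibility of demand. \emph{Econometrica}, 81, 2087--2111.

Berry, S., Levinsohn, J., and Pakes, A. (1995). Automobile prices in market equilibrium. \emph{Econometrica}, 63, 841--890.

Bonnet, O., Galichon, A., Hsieh, Y.-W., O'Hara, K., and Shum, M. (2022). Yogurts choose consumers? Estimation of random-utility models via two-sided matching. \emph{Review of Economic Studies}, 89, 3085--3114.

Chakrabarty, D., Chen, Y., and Khanna, S. (2021). A polynomial lower bound on the number of rounds for parallel submodular function minimization. \emph{FOCS 2021}.

Chen, F., and Daskalakis, C. (2026). Computing fixed points of $\ell_1$-contractions in polynomial time. arXiv:2612.23939.

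Chen, L., Choo, E., Galichon, A., and Weber, S. (2023). Existence of a competitive equilibrium with substitutes, with applications to matching and discrete choice models. arXiv preprint, September 2023.

Conlon, C., and Gortmaker, J. (2020). Best practices for differentiated products demand estimation with PyBLP. \emph{RAND Journal of Economics}, 51, 1108--1161.

Contreras, J. P., and Cominetti, R. (2023). Optimal error bounds for non-expansive fixed-point iterations in normed spaces. \emph{Mathematical Programming}, 199, 343--374.

Crandall, M. G., and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. \emph{Proceedings of the AMS}, 78, 385--390.

Devolder, O., Glineur, F., and Nesterov, Y. (2014). First-order methods of smooth convex optimization with inexact oracle. \emph{Mathematical Programming}, 146, 37--75.

Diakonikolas, J., Guzm\'an, C., and Mart\'inez-Rubio, D. (2026). Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps. arXiv:2612.31196.

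Galichon, A., Kominers, S. D., and Weber, S. (2019). Costly concessions: An empirical framework for matching with imperfectly transferable utility. \emph{Journal of Political Economy}, 127, 2875--2925.

G\"uler, O. (1992). New proximal point algorithms for convex minimization. \emph{SIAM Journal on Optimization}, 2, 649--664.

Haslebacher, S., Lill, J., Schnider, P., and Weber, S. (2026). Query-efficient fixpoints of $\ell_p$-contractions. arXiv:2503.16089, revised version.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.

Lee, J., Ryu, E. K., and Yun, C. (2026). Nesterov acceleration with operator decomposition. arXiv:2604.11105.

Manteuffel, T. A. (1977). The Tchebychev iteration for nonsymmetric linear systems. \emph{Numerische Mathematik}, 28, 307--327.

Nemirovski, A., and Yudin, D. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

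Nesterov, Y. (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.

Park, J., and Ryu, E. K. (2022). Exact optimal accelerated complexity for fixed-point iterations. \emph{ICML 2022}.

Rheinboldt, W. C. (1970). On M-functions and their application to nonlinear Gauss--Seidel iterations and to network flows. \emph{Journal of Mathematical Analysis and Applications}, 32, 274--307.

Svitkina, Z., and Fleischer, L. (2011). Submodular approximation: Sampling-based algorithms and lower bounds. \emph{SIAM Journal on Computing}, 40, 1715--1737.
\par\endgroup

\appendix

\section{Additional Results}\label{app:additional}

The first lemma collects comparison arguments of a standard kind. We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum.

\begin{lemma}\label{lem:compare}
Let assumption \ref{ass:sub} hold.

$(i)$ For all $p,p'$, $\ \sum_z\sgn(p_z-p'_z)\,(Q_z(p)-Q_z(p'))\ge0$.

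$(ii)$ If $p^-\le p^+$ are a subsolution and a supersolution, there is an equilibrium between them.

$(iii)$ For such $p^\pm$ and any normalized $p$, the clipped vector $(p\wedge p^+)\vee p^-$ has error at most $\err(p)$.
\end{lemma}
\begin{proof}See appendix \ref{pf:compare}.\end{proof}

The second lemma says that Nesterov's method tolerates a small asymmetry.

\begin{lemma}\label{lem:nesterov}
Let $\nu,\xi\in(0,1/2]$ and $\theta=\nu^3/128$. Let $Y$ be a continuously differentiable self-map of a Euclidean space, with a zero $y^*$ of norm at most one. Suppose that everywhere
\[
\|Y'\|\le1,\qquad\ip{u}{Y'u}\ge\nu^2\|u\|^2\ \text{ for all }u,\qquad\|Y'-Y'^\top\|\le\theta .
\]
Then $\lceil4\nu^{-1}\log(1/\xi)\rceil$ evaluations of $Y$, each with error of norm at most $\xi$, suffice to find a point within $46\,\xi/\nu^3$ of $y^*$.
\end{lemma}
\begin{proof}See appendix \ref{pf:nesterov}.\end{proof}

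\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:compare}}\label{pf:compare}

\underline{Part $(i)$.} Let $X=\{z:p_z>p'_z\}$. Weak substitutes gives $Q_z(p)\le Q_z(p\wedge p')$ for $z\notin X$, and $Q_z(p\wedge p')\ge Q_z(p')$ for $z\in X$. By balance,
\[
\sum_XQ_z(p)\ge\sum_XQ_z(p\wedge p')\ge\sum_XQ_z(p').
\]
Exchange $p$ and $p'$ and add the two inequalities.

\underline{Part $(ii)$.} Let $p$ maximize $\sum_zp_z$ over the compact set of subsolutions in $[p^-,p^+]$. Suppose $Q_z(p)<q_z$ for some $z\in\I$. Then $p_z<p^+_z$, since otherwise $Q_z(p)\ge Q_z(p^+)\ge q_z$. A small increase in $p_z$ gives a larger subsolution, a contradiction.

\underline{Part $(iii)$.} Let $p'=p\wedge p^+$ and $X=\{z:p_z>p^+_z\}\subseteq\I$. For $z\notin X$, the changes $Q_z(p')-Q_z(p)$ are nonnegative, and by balance they sum to $\sum_X(Q_z(p)-Q_z(p'))$. For $z\in X$, we have $Q_z(p')\ge Q_z(p^+)\ge q_z$. Therefore
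\[
\err(p')\le\sum_{\I\setminus X}|Q_z(p)-q_z|+\sum_X(Q_z(p)-Q_z(p'))+\sum_X(Q_z(p')-q_z)\le\err(p).
\]
The argument for the maximum with $p^-$ is symmetric.

\subsection{Proof of Proposition \ref{prop:jacobi}}\label{pf:jacobi}

\underline{Part $(i)$.} Suppose $p^j\in B_1$ is a subsolution with $p^j\le p^*$. Then $Q_z(p^*_z,p^j_{-z})\ge q_z$, so $p^{j+1}$ exists and $p^j\le p^{j+1}\le p^*$. It is a subsolution by weak substitutes. The slope bound gives $q_z-Q_z(p^j)\le w_z(p^{j+1}_z-p^j_z)$, and hence $\sum_{j=0}^k\err(p^j)\le\Delta$. By balance, $\err(p^j)=Q_0(p^j)-q_0$, which is nonincreasing in $j$.

\underline{Part $(ii)$.} Start from $p^0_z=-1$ for $z\in\I$, and set $p^{j+1}_z=p^j_z+(q_z-Q_z(p^j))_+/w_z$. If $p^j\le p^*$, then
\[
q_z-Q_z(p^j)\le Q_z(p^*_z,p^j_{-z})-Q_z(p^j)\le w_z(p^*_z-p^j_z),
\]
so $p^{j+1}\le p^*$. The shortages $d_j=\sum_\I(q_z-Q_z(p^j))_+$ thus satisfy $\sum_jd_j\le3/2$. Since $Q_0(p^j)\ge q_0$, balance gives $\err(p^j)\le2d_j$. One of the first $\lceil3/\eps\rceil$ iterates therefore has error at most $\eps$.

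\subsection{Proof of Theorems \ref{thm:exact} and \ref{thm:lower}}\label{pf:lower}

One construction serves both theorems, with $\tau=1$ for theorem \ref{thm:exact}.

\underline{Step 1: the family.} Put
\[
T=k+1,\qquad h=\max\{\tau,1/T\},\qquad f=h/24,\qquad\zeta=\gamma f/(4T).
\]
Let $N$ be the least even integer with $N\ge64\zeta^{-2}\log(2T^2R/\gamma)$. The set $\I$ consists of layers $L_1,\dots,L_T$ of $N$ goods each. Thus $|\Z|=O(\gamma^{-2}h^{-2}T^3\log(TR/\gamma))$, as both theorems require.

Choose $\alpha\in[1/2,1]$ and $\beta=1-\alpha$ such that $\alpha^2-\beta^2=\tau(\alpha^2+\beta^2)$. Note that $\alpha^2-\beta^2\ge\tau/2$. Fix three smooth functions on $\R$:
\begin{itemize}
\item $\varphi$ vanishes on $[-\zeta,\zeta]$, with $0\le\varphi'\le1$ and $|\varphi(r)-r|\le2\zeta$;
\item $\chi$ is strictly increasing, equals the identity on $[-1,1]$, and satisfies $|\chi|<2$;
\item $\omega$ is nondecreasing, vanishes on $[-1,1]$, and tends to $\pm\infty$ at $\pm\infty$.
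\end{itemize}

A member of the family is indexed by signs $s\in\{-1,1\}^\I$ that sum to zero on each layer. Write $s^t$ for the restriction of $s$ to $L_t$. For $x\in\R^\Z$, let $\bar x$ be the mean of all coordinates, and set
\[
u_t=\frac1N\sum_{i\in L_t}x_i,\quad v_t=\frac1N\sum_{i\in L_t}s_ix_i,\quad
y_t=\alpha u_t+\beta u_{t+1},\quad r_t=\alpha v_t+\beta v_{t+1}.
\]
Define $A(x)\in\R^\Z$ as the sum of the following terms.
\begin{itemize}
\item[(a)] For $1\le t<T$, \emph{link} $t$ adds
\[
\alpha x_i-\beta\big(y_t+s_i\varphi(r_t)\big)\ \text{ to }i\in L_t,\qquad
\beta x_i-\alpha\big(y_t+s_i\varphi(r_t)\big)\ \text{ to }i\in L_{t+1}.
\]
\item[(b)] Each $i\in L_T$ receives $\alpha^2x_i-\beta^2x_0$, and good $0$ receives minus the total.
\item[(c)] Each $i\in L_1$ receives $-f(1+s_i)$, and good $0$ receives minus the total.
\item[(d)] Each $z\in\Z$ receives $\zeta(x_z-\bar x)$.
\end{itemize}
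Let all weights equal $w=1/((1+\zeta)NT)$, let $q=0$, and apply $\chi$ coordinatewise. The system is
\[
Q_i(p)=wA_i(\chi(p))+\omega(p_i-p_0)\quad(i\in\I),\qquad
Q_0(p)=wA_0(\chi(p))-\sum_{i\in\I}\omega(p_i-p_0).
\]
On $B_1$, the maps $Q$ and $wA$ agree together with their first derivatives.

\underline{Step 2: substitutes, asymmetry and regularity.} Each of (a)--(d) sums to zero over goods. For (a), this follows from $\alpha+\beta=1$ and the balance of the signs. For distinct $i,j\in L_t\cup L_{t+1}$, link $t$ contributes
\[
\frac{c_{ij}}{N}\big(1+s_is_j\varphi'(r_t)\big)\ge0
\]
to $-\partial_jA_i$. Here $c_{ij}=\alpha\beta$ within a layer, while $(c_{ij},c_{ji})=(\beta^2,\alpha^2)$ for $i\in L_t$ and $j\in L_{t+1}$. Term (b) contributes $\beta^2$ to $-\partial_0A_i$ and $\alpha^2$ to $-\partial_iA_0$. Term (d) contributes the same positive amount to every pair.

Hence all cross effects of $A$ are strictly negative. Each term satisfies assumption \ref{ass:quant}$(iii)$, and so does their sum, because the cross effects have a common sign. Also $\partial_iA_i\le\alpha+\beta+\zeta=1+\zeta$ for $i\in\I$, which gives assumption \ref{ass:quant}$(i)$.

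The $\omega$ terms are balanced and satisfy weak substitutes. So assumption \ref{ass:sub} and part $(i)$ of definition \ref{def:regular} hold for $Q$. Since $A\circ\chi$ is bounded, parts $(ii)$--$(iv)$ follow from the limits of $\omega$. For $(iii)$, the $\omega$ terms sum over $X$ to $\sum_{i\in X}\omega(p_i-p_0)$ if $0\notin X$, and to $-\sum_{i\notin X}\omega(p_i-p_0)$ if $0\in X$.

\underline{Step 3: location of the equilibrium.} By (c), $p^-=0$ is a subsolution but not an equilibrium. Let $f_t=2f+t\zeta\le3f$. Define numbers $\rho_t$ by
\[
\rho_{T+1}=0,\qquad\alpha^2\rho_t-\beta^2\rho_{t+1}=f_t\quad(1\le t\le T).
\]
Summing the geometric series gives
\[
0\le\rho_t\le3f\min\{4T,2/\tau\}\le12f/h=1/2 .
\]
Let $p^+$ be the normalized vector equal to $\rho_t$ on $L_t$. At $p^+$ every $v_t$ vanishes. Link $t$ then adds $f_t$ on $L_t$ and $-f_t$ on $L_{t+1}$, and (b) adds $f_T$ on $L_T$. Term (c) is at least $-2f=-f_0$, and (d) is at least $-\zeta/2$. Thus $A_i(p^+)\ge f_t-f_{t-1}-\zeta/2>0$ for $i\in L_t$.

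So $p^+$ is a supersolution, and it does not depend on $s$. By lemma \ref{lem:compare}$(ii)$, $0\le p^*\le p^+$. This proves assumption \ref{ass:quant}$(ii)$ and $\Delta>0$. By lemma \ref{lem:compare}$(iii)$, we may assume that the algorithm clips its output to $[0,p^+]$.

\underline{Step 4: a small error requires knowledge of the last layer.} For $x=p\in B_1$, the definition of $A$ gives
\[
\frac1N\sum_{i\in\I}s_iA_i(p)=\sum_{t<T}\big(r_t-\varphi(r_t)\big)+\alpha^2v_T-f+\zeta\sum_{t\le T}v_t .
\]
If $|v_T|\le\zeta$, the right side is at most $-f+3T\zeta$. Therefore
\begin{equation}\label{eq:cut}
p\in B_1,\ \ |v_T(p)|\le\zeta\quad\Longrightarrow\quad\err(p)\ge wNf\,(1-3\gamma/4).
\end{equation}

\underline{Step 5: one layer is learned per round.} Let $Q^{(j)}$ be the system obtained by replacing $\varphi$ with zero in all links $t\ge j$. It depends only on $s^1,\dots,s^j$. Fix the algorithm's random bits, and consider a fictitious run in which round $j$ is answered using $Q^{(j)}$. Regard the output as a query of round $T$. In this run, the queries of round $j$ depend only on $s^1,\dots,s^{j-1}$.

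Let $p$ be such a query, and let $t\ge j$. Given $p$, the number $v_t(\chi(p))$ is the mean of $\chi(p_i)$ over a uniformly random half of $L_t$, minus its mean over $L_t$. By Hoeffding (1963, theorems 2 and 4), the mean of $n$ draws without replacement from a population in an interval of length $\ell$ deviates from the population mean by at least $c$ with probability at most $2e^{-2nc^2/\ell^2}$. Hence
\[
\Pr\big(|v_t(\chi(p))|>\zeta/2\big)\le2e^{-N\zeta^2/64}\le\frac{\gamma}{T^2R}.
\]
There are at most $T^2R$ pairs $(p,t)$. With probability at least $1-\gamma$, none of these deviations occurs. Suppose so.

Changing one coordinate of $p$ changes $v_t(\chi(p))$ by at most $4/N<\zeta/2$. At every vector revealed by a query of round $j$, we thus have $|r_t|<\zeta$ for all links $t\ge j$. So $Q=Q^{(j)}$ in a neighborhood of that vector. All fictitious answers are then true answers, and by induction on the rounds the two runs coincide. In particular, the true output has $|v_T(\hat p)|\le\zeta$, and \eqref{eq:cut} applies to it.

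\underline{Step 6: the two bounds.} Since $\gamma\le1/2$ and $\zeta\le1/192$, \eqref{eq:cut} gives $\err(\hat p)\ge f/(2T)=h/(48T)$. This proves theorem \ref{thm:lower}.

When $\tau=1$, we have $\alpha=1$ and $\beta=0$. Average the equations $A_i(p^*)=0$ over $L_t$. With the convention $u_0=f$, this yields
\[
u_t-u_{t-1}+\zeta(u_t-\bar x)=0\qquad\text{at }x=p^*.
\]
Hence $u_t\le f+T\zeta=f(1+\gamma/4)$, and $\Delta=wN\sum_tu_t\le wNTf(1+\gamma/4)$. By \eqref{eq:cut},
\[
\frac{\err(\hat p)}{\Delta}\ge\frac{1-3\gamma/4}{(1+\gamma/4)T}\ge\frac{1-\gamma}{k+1},
\]
which proves theorem \ref{thm:exact}.

\subsection{Proof of Lemma \ref{lem:nesterov}}\label{pf:nesterov}

Start with $x=z=0$, and repeat
\[
y=\frac{x+\nu z}{1+\nu},\qquad x^+=y-g,\qquad z^+=(1-\nu)z+\nu y-g/\nu,
\]
where $\|g-Y(y)\|\le\xi$. The iteration commutes with translations. For the analysis we may thus take $y^*=0$ and a starting point of norm at most one.

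\underline{Step 1: an approximate potential.} Let $\Phi(y)=\int_0^1\ip{Y(ty)}{y}\,dt$. Then $\nu^2\|y\|^2/2\le\Phi(y)\le\|y\|^2/2$, and
\[
\nabla\Phi(y)-Y(y)=\int_0^1t\,\big(Y'(ty)^\top-Y'(ty)\big)y\,dt
\]
has norm at most $\theta\|y\|/2$. Integrating along a segment shows that, for $\|u\|,\|y\|\le\rho$,
\begin{equation}\label{eq:inexact}
\frac{\nu^2}2\|u-y\|^2-\delta\le\Phi(u)-\Phi(y)-\ip{g}{u-y}\le\frac12\|u-y\|^2+\delta,
\end{equation}
where $\delta=\theta\rho^2+2\xi\rho$.

\underline{Step 2: one iteration.} Let $V=\Phi(x)+\nu^2\|z\|^2/2$ and $r=\sqrt{2V}/\nu$. The points $x,z,y$ have norm at most $r$, so $x^+$ has norm at most $\rho=2r+\xi$. With this $\rho$,
\[
\delta\le2\theta\rho^2+\xi^2/\theta\le16\theta r^2+2\xi^2/\theta=\nu V/4+256\xi^2/\nu^3 .
\]
Put $c=(1-\nu)z+\nu y$. Since $y-x=\nu(z-y)$, we have $(1-\nu)(y-x)+\nu y=\nu c$. Use the upper bound in \eqref{eq:inexact} at $u=x^+$, and the lower bound at $u=x$ and $u=0$ with weights $1-\nu$ and $\nu$. This gives
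\[
\Phi(x^+)\le(1-\nu)\Phi(x)+\nu\ip gc-\frac{\nu^3}2\|y\|^2-\frac12\|g\|^2+2\delta .
\]
Expanding $z^+=c-g/\nu$ and using convexity of the squared norm gives
\[
\frac{\nu^2}2\|z^+\|^2\le(1-\nu)\frac{\nu^2}2\|z\|^2+\frac{\nu^3}2\|y\|^2-\nu\ip gc+\frac12\|g\|^2 .
\]
Adding, $V^+\le(1-\nu)V+2\delta\le(1-\nu/2)V+512\xi^2/\nu^3$.

Initially $V\le1$. After the stated number of iterations, $V\le\xi^2+1024\xi^2/\nu^4$. Hence $\|x\|\le\sqrt{2V}/\nu\le46\xi/\nu^3$.

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

Put
\[
\Lambda=\log(1/\eps),\qquad\nu=e^{-\sqrt{\Lambda\log\Lambda}},\qquad\theta=\nu^3/128,\qquad\mu=\max\{\eps,(8\tau/\theta)^2\}.
\]
Then $\eps\le\nu\le1/4$. If $\mu\ge1$, then $\tau\ge\theta/8$, and proposition \ref{prop:jacobi}$(ii)$ already gives the result. Assume $\mu<1$, so that $\tau<1/2$.

Identify normalized vectors with $\R^\I$. Use the inner product $\ip uv=\sum_zw_zu_zv_z$, its norm $\|u\|$, and the norm $\|u\|_1=\sum_zw_z|u_z|\le\|u\|$. Points of $B_1$ have norm at most one. Let $F_z=(Q_z-q_z)/w_z$, so that $\err(p)=\|F(p)\|_1$.

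\underline{Step 1: the Jacobian.} Fix a point of $B_1$. For each unordered pair of goods, write $-\partial_yQ_x=g_{xy}(1+t_{xy})$ and $-\partial_xQ_y=g_{xy}(1-t_{xy})$, with $g_{xy}\ge0$ and $|t_{xy}|\le\tau$. Balance gives $\partial_yQ_y=-\sum_{x\ne y}\partial_yQ_x$. With $u_0=v_0=0$, it follows that $\ip v{F'u}=E(u,v)+D(u,v)$, where
\[
E(u,v)=\sum_{\{x,y\}}g_{xy}(u_y-u_x)(v_y-v_x),\qquad
D(u,v)=\sum_{\{x,y\}}g_{xy}t_{xy}(u_y+u_x)(v_y-v_x).
\]
For $y\in\I$, the sum of $g_{xy}$ over pairs containing $y$ is at most $w_y/(1-\tau)\le2w_y$. So $\sum g_{xy}(u_y\pm u_x)^2\le4\|u\|^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:drift}
|D(u,v)|\le2\tau\|u\|\sqrt{E(v,v)},\qquad\|F'\|\le6 .
\end{equation}

\underline{Step 2: regularized systems.} Let $\Gamma(t)=t/(1-t^2)$, applied coordinatewise on the interior of $B_1$. It maps $(-1,1)$ onto $\R$ and has $\Gamma'\ge1$. For $\lambda\ge\mu$ and $x\in\R^\I$, set
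\[
G(p)=F(p)+\tfrac\eps2\Gamma(p)+\lambda(p-x).
\]
Let $S(u)=E(u,u)+\frac\eps2\ip u{\Gamma'u}+\lambda\|u\|^2$. By \eqref{eq:drift} and the choice of $\mu$, $|D(u,v)|\le\frac\theta4\sqrt{S(u)S(v)}$. Thus $\ip u{G'u}\ge S(u)/2$, and
\begin{equation}\label{eq:sector}
\ip u{G'u}\ge\frac\lambda2\|u\|^2,\qquad
|\ip v{G'u}-\ip u{G'v}|\le\theta\sqrt{\ip u{G'u}\ip v{G'v}} .
\end{equation}
The zeros of $G$ are the fixed points of
\begin{equation}\label{eq:bottom}
p\mapsto\big(\tfrac\eps2\Gamma+\lambda\,\mathrm{id}\big)^{-1}\big(\lambda x-F(p)\big),
\end{equation}
which maps $B_1$ continuously into its interior. A zero exists by Brouwer's theorem. By \eqref{eq:sector} it is unique, and by the implicit function theorem it is continuously differentiable in $x$.

Let $\lambda_j=\mu(2\nu^2)^{-j}$, and let $P_j(x)$ be this zero for $\lambda=\lambda_j$. Let $d$ be the first index with $\lambda_d\ge12$. For $\lambda=\lambda_d$, the map \eqref{eq:bottom} contracts $\|\cdot\|$ by a factor $1/2$. So $P_d(x)$ can be computed within $\xi$ from $\lceil\log_2(1/\xi)\rceil$ evaluations of $Q$.

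\underline{Step 3: computing $P_j$ from $P_{j+1}$.} Fix $x$, take $G$ with $\lambda=\lambda_j$, and put $\kappa=\lambda_{j+1}-\lambda_j$. The point
\[
\Pi(y)=P_{j+1}\big((\lambda_jx+\kappa y)/\lambda_{j+1}\big)
\]
solves $G(p)+\kappa(p-y)=0$. Hence $Y(y)=y-\Pi(y)$ vanishes at $P_j(x)$. We check the hypotheses of lemma \ref{lem:nesterov}.

We have $\Pi'=\kappa(G'+\kappa)^{-1}$, so $\|\Pi'\|\le\kappa/(\kappa+\lambda_j/2)$. Therefore
\[
\ip u{Y'u}\ge\frac{\lambda_j}{2\lambda_{j+1}}\|u\|^2=\nu^2\|u\|^2 .
\]
Write $\tilde u=\Pi'u$ and $\tilde v=\Pi'v$. Then $Y'u=G'\tilde u/\kappa$ and $v=\tilde v+Y'v$, so
\[
\ip v{Y'u}=\ip{\tilde v}{G'\tilde u}/\kappa+\ip{Y'v}{Y'u}.
\]
Taking $v=u$ shows that $\|Y'\|\le1$ and $\ip{\tilde u}{G'\tilde u}/\kappa\le\|u\|^2$. The last term of the identity is symmetric in $u$ and $v$, so \eqref{eq:sector} gives $\|Y'-Y'^\top\|\le\theta$.

Set $\xi_j=(\eps^2/36)(\nu^3/46)^j$. By lemma \ref{lem:nesterov}, computing $P_j$ within $\xi_j$ takes $\lceil4\nu^{-1}\log(1/\xi_{j+1})\rceil$ computations of $P_{j+1}$ within $\xi_{j+1}$. From $\lambda_{d-1}<12$ we obtain
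\[
d=O\big(\sqrt{\Lambda/\log\Lambda}\big),\qquad\nu^{-d}\le\nu^{-1}2^{d/2}\sqrt{12/\mu},\qquad\log(1/\xi_d)=O(\Lambda).
\]
Thus $P_0(x)$ can be computed within $\eps^2/36$ from $\mu^{-1/2}\nu^{-1}(O(\Lambda))^{d+1}$ evaluations of $Q$.

\underline{Step 4: the outer iteration.} Subtract the equations that define $p=P_0(x)$ and $p'=P_0(x')$, and take the inner product with $\sgn(p-p')$. Lemma \ref{lem:compare}$(i)$ gives
\[
(\mu+\eps/2)\,\|p-p'\|_1\le\mu\,\|x-x'\|_1 .
\]
So $P_0$ contracts $\|\cdot\|_1$ by a factor of at most $1-\eps/(3\mu)$. Its fixed point $\tilde p$ satisfies $F(\tilde p)+\frac\eps2\Gamma(\tilde p)=0$. Take the inner product of this equation with $\sgn(\tilde p-p^*)$, and use $F(p^*)=0$ and lemma \ref{lem:compare}$(i)$. This gives
\[
\|\Gamma(\tilde p)-\Gamma(p^*)\|_1\le\|\Gamma(p^*)\|_1\le2/3,
\]
and hence $\err(\tilde p)=\frac\eps2\|\Gamma(\tilde p)\|_1\le2\eps/3$.

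Starting from $0$, apply the approximation of $P_0$ a total of $\lceil(3\mu/\eps)\log(12/\eps)\rceil$ times, and clip the result to $B_1$. Its $\|\cdot\|_1$ distance to $\tilde p$ is at most $\eps/12+(3\mu/\eps)(\eps^2/36)\le\eps/6$. Since $\sum_x|\partial_yQ_x|\le2w_y$, the map $F$ is $2$-Lipschitz for $\|\cdot\|_1$ on $B_1$. The output therefore has error at most $\eps$.

The total number of evaluations is $(\sqrt\mu/\eps)\,\nu^{-1}(O(\Lambda))^{d+2}$. Since $\sqrt\mu\le\sqrt\eps+1024\,\tau/\nu^3$, this is within the stated bound.

\subsection{Proof of Theorem \ref{thm:matching}}\label{pf:matching}

\underline{Step 1: the market.} Let $T\in\{k+2,k+3\}$ be even. Put $h=\max\{\tau,1/T\}$ and $f=h/16$, and let $N$ be the least even integer with $Nf\ge58T^2$. Take layers $L_1,\dots,L_T$ of $N$ types each, and $L_{T+1}=\{0\}$. This makes $O(k^4)$ types. Odd layers form $\Y$ and even layers form $\X$. Let $\sigma_t=1$ for odd $t$ and $\sigma_t=-1$ for even $t$.

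We will choose numbers $s_i\in[-1,1]$, $i\in\I$, that sum to zero on each layer. The first block $s^1$ is a fixed vector of signs. Give mass $1+fs_i$ to $i\in L_1$, mass $2$ to each type in $L_2,\dots,L_T$, and mass $N$ to type $0$. Each side has total mass $NT$. We divide the masses and the matrix $K$ by $NT$ at the end.

For $i\in L_t$ and $j\in L_{t+1}$, a pair on \emph{link} $t$, the matching function is
\[
M_{ij}=K_{ij}\exp\big(\sigma_t(\alpha_tp_i-\beta_tp_j)\big).
\]
For every other pair it is $M_{xy}=K_{xy}\exp(c\,(p_y-p_x))$. We treat two choices of exponents at once:
\begin{itemize}
\item[(M)] $(\alpha_t,\beta_t)=(\frac{1+\tau}2,\frac{1-\tau}2)$ for all $t$, and $c=\frac12$;
\item[(D)] $(\alpha_t,\beta_t)=(1+\tau,1)$ for odd $t$, $(\alpha_t,\beta_t)=(1,1-\tau)$ for even $t$, and $c=1$.
\end{itemize}
Choice (M) has the form \eqref{eq:linear}, and choice (D) will give corollary \ref{cor:choice}. In both, $\alpha_t\ge1/2$, $\beta_t>0$ and $\alpha_t-\beta_t=\tau$. On $B_{1/2}$, each exponential factor is at most $e^{5/4}<7/2$.

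Let $K^\circ_{ij}=(1+s_is_j)/N$ on links $t<T$, let $K^\circ_{i0}=1$ for $i\in L_T$, and let $K^\circ=0$ elsewhere. For a type in $\I$, the entries of $K^\circ$ sum to one on each link that contains it. Set
\[
K_{xy}=K^\circ_{xy}+\frac{f}{7T|\X||\Y|}>0 .
\]
Write $M^\circ$ and $Q^\circ$ for the objects built from $K^\circ$. For every $s$,
\begin{equation}\label{eq:perturb}
\sum_z|Q_z(p)-Q^\circ_z(p)|\le f/T\qquad\text{on }B_{1/2}.
\end{equation}

\underline{Step 2: location of the equilibrium.} For either sign, put $f_t=\pm f(1+t/T)$ and $g_t=\sigma_t\log(1+\sigma_tf_t)$. Then $g_t$ has the sign of $f_t$, and $|g_t|\le4f$. Define $\rho_{T+1}=0$ and $\alpha_t\rho_t-\beta_t\rho_{t+1}=g_t$. By backward induction, $\rho_t$ has the same sign and
\[
|\rho_t|\le4f\min\{2T,1/\tau\}\le8f/h=1/2 .
\]
Let $p^\pm$ equal $\rho_t$ on $L_t$. At this vector, each type of $\I$ on link $t$ has $M^\circ$-mass $1+\sigma_tf_t$ on that link. Hence $Q^\circ_i-q_i$ equals $f_t-f_{t-1}=\pm f/T$ on $L_t$ for $2\le t\le T$, and equals $f_1-fs_i$ on $L_1$. In all cases it has the chosen sign and size at least $f/T$.

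By \eqref{eq:perturb}, $p^-\le p^+$ are a subsolution and a supersolution for every $s$. By lemma \ref{lem:compare}, the equilibrium lies in $B_{1/2}$, and we may assume that the output does too.

\underline{Step 3: the adversary.} Let $p^1,\dots,p^k$ be the points of the sweeps and $p^{k+1}$ the output. For $2\le t\le T$, we impose on $s^t\in[-1,1]^{L_t}$ the equation $\sum_{i\in L_t}s_i=0$ and
\begin{equation}\label{eq:orth}
\sum_{i\in L_t}s_i\exp(\sigma_t\alpha_tp^\ell_i)=\sum_{i\in L_t}s_i\exp(\sigma_t\beta_{t-1}p^\ell_i)=0,
\qquad1\le\ell\le\min\{t-1,k+1\}.
\end{equation}
These conditions define a polytope that contains $0$. As soon as the points $p^\ell$ in \eqref{eq:orth} are known, we fix $s^t$ at a vertex of it. There are fewer than $2T$ equations, so fewer than $2T$ coordinates of $s^t$ lie strictly between $-1$ and $1$. Call these types \emph{fractional}.

We must check that sweep $\ell$ can be answered when it is made. At that time $s^1,\dots,s^{\ell+1}$ are fixed, which determines links $1,\dots,\ell$. Consider a link $t$ with $\ell<t<T$. For $i\in L_t$, the terms $s_is_j/N$ contribute to $Q_i(\cdot,p^\ell_{-i})$ a multiple of
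\[
\sum_{j\in L_{t+1}}s_j\exp(\sigma_{t+1}\beta_tp^\ell_j),
\]
which will be zero by \eqref{eq:orth}. For $j\in L_{t+1}$, they contribute a multiple of $\sum_{i\in L_t}s_i\exp(\sigma_t\alpha_tp^\ell_i)$, which is zero too. No other entry of $K$ depends on $s$. So the answer does not depend on the blocks still to be chosen, and all answers agree with the final market.

\underline{Step 4: the error.} We have $\sum_{i\in\I}s_iq_i=Nf$. At $\hat p=p^{k+1}$,
\[
\sum_{i\in\I}s_iQ^\circ_i=\sum_{t<T}\sigma_t\sum_{i\in L_t,\ j\in L_{t+1}}(s_i-s_j)M^\circ_{ij}
+\sigma_T\sum_{i\in L_T}s_i\exp(\sigma_T\alpha_T\hat p_i).
\]
The last sum vanishes by \eqref{eq:orth}, since $T-1\ge k+1$. In the first sum, $(s_i-s_j)(1+s_is_j)=0$ unless $i$ or $j$ is fractional. There are at most $2T^2$ fractional types, each has total $M^\circ$-mass at most $7$, and $|s_i-s_j|\le2$. So the first sum is at most $28T^2$ in absolute value. With \eqref{eq:perturb},
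\[
\err(\hat p)\ge Nf-28T^2-f/T\ge Nf/2 .
\]
After division by $NT$, this is $h/(32T)$. Since $T\le k+3$, the theorem follows, for both (M) and (D).

\subsection{Proof of Corollary \ref{cor:choice}}\label{pf:choice}

Use choice (D) in appendix \ref{pf:matching}, with the masses normalized. Every matching function then has the form $M_{xy}=K_{xy}\exp(\lambda_{xy}p_y-p_x)$, with $\lambda_{xy}\in\{1-\tau,1,1+\tau\}$. Take $\X$ as the consumer types, $\Y$ as the goods, $c_{xy}=\log K_{xy}$, and observed shares $m_y$.

Given $(p_y)_{y\in\Y}$, one sweep determines the values $p_x$ that clear all margins in $\X$, because $Q_x$ does not depend on the other coordinates in $\X$. At these values $M_{xy}=n_x\pi_{xy}$. A second sweep therefore returns the market shares \eqref{eq:logit}. In particular, the $\Y$-coordinates of the matching equilibrium solve the demand inversion problem, and they lie in $[-1/2,1/2]$.

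One further sweep extends any output of the inversion algorithm to a price vector of the matching market with the same error. An algorithm with $k$ share evaluations thus yields one with $2k+1$ sweeps. The bound of appendix \ref{pf:matching}, with $2k+1$ in place of $k$, completes the proof.

\end{document}
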